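# Relaxed Supervision as a Random Test

Claude

*Autonomous unpublished manuscript*

**Abstract**

Steinhardt and Liang showed that a latent-variable model can still be learned when the hard constraints linking it to the output are replaced by exponential penalties. We give a shorter proof of their loss bound, based on one observation: the relaxed likelihood is proportional to the probability of passing a test that checks a random subset of the constraints. A correct answer always passes, and a wrong answer is caught with a known probability. For finitely many outputs, constraints that together determine the output, and penalties at least $\beta_{\min}>0$, every minimizer of the relaxed population loss has error at most $(1-e^{-L^*})/(1-e^{-\beta_{\min}})$, where $L^*$ is the optimal unrelaxed loss. This improves the original numerator $L^*$ and is sharp. The same test gives their bound on the normalization constant, and with it their consistency result for well-specified models.

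## 1 Introduction

Suppose that a model maps an input $x$ to a latent object $z$, such as a program, and that we observe only the result $y=f(z)$. Learning requires finding latent objects that reproduce $y$, which may be very hard. Steinhardt and Liang [1] split the condition $f(z)=y$ into $k$ constraints and charge a penalty $\beta_j$ for violating the $j$th. Their guarantee for a fixed relaxation [1, Proposition 3.1] is that a minimizer $\theta^*_\beta$ of the relaxed population loss satisfies

$$
\mathbb E_{p^*}\big[1-p_{\theta^*_\beta}(y\mid x)\big]\le \frac{L^*}{1-\exp(-\beta_{\min})}. \tag{1}
$$

Here $L^*$ is the optimal unrelaxed log-loss, $\beta_{\min}=\min_j\beta_j>0$, and the constraints are assumed to determine the output. They also show that, for a well-specified model, optimizing the model and the penalties together recovers the true output distribution [1, Proposition 3.3].

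We take (1) as the main theorem and prove both results from the definitions. Imagine an examiner who checks constraint $j$ with probability $1-e^{-\beta_j}$. Relaxed learning minimizes the log-loss of passing this examination. Since correct answers always pass, the optimal value is at most $L^*$, so the learned model passes with probability at least $e^{-L^*}$. Since wrong answers are caught with probability at least $1-e^{-\beta_{\min}}$, the model cannot often be wrong. This is the entire argument for (1).

**Related work.** The only earlier proof of (1) that we know is the one in [1, Appendix B.1]. It is elementary, and consists of four inequalities and eight identities that bound and rearrange the penalty inside a logarithm. We retain its comparison of the relaxed optimum with the unrelaxed one. Its two pointwise bounds on the penalty become the two facts about the examiner, and the rearrangements are no longer needed. The test also replaces the separate calculation of the normalization bound in [1, Appendix A] by a count. The last step of the consistency proof is Gibbs' inequality, as in [1].

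Writing a soft constraint as a randomly enforced hard constraint is a classical device. It underlies the random-cluster representation of Fortuin and Kasteleyn [2] and its generalization by Edwards and Sokal [3], and the MC-SAT sampler of Poon and Domingos [4] uses the same probabilities $1-e^{-\beta_j}$. A factor of the form $1/(1-e^{-\beta})$ is also familiar from the analysis of Hedge [5]. Our contribution is the use of this representation to analyze relaxed supervision, and the sharp bound that results.

## 2 Framework

We use the setting of [1]. Pairs $(x,y)$ are drawn from a distribution $p^*$, with $y$ in a finite set $\mathcal Y$. A model $p_\theta(z\mid x)$ and a known map $f$ induce the output distribution

$$
p_\theta(y\mid x)=\mathbb P_{z\sim p_\theta(\cdot\mid x)}[f(z)=y].
$$

In [1] the models form an exponential family. Here they may be arbitrary.

Let $\pi_j:\mathcal Y\to\mathcal Y_j$, for $j=1,\dots,k$, be maps into finite sets such that $\pi_1\times\cdots\times\pi_k$ is injective. Define

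$$
\mathbb S_j(z,y)=\mathbb I[\pi_j(f(z))=\pi_j(y)],\qquad \psi_j(z,y)=\mathbb S_j(z,y)-1 .
$$

We also allow a constraint $\mathbb T(z,y)\in\{0,1\}$ that is never relaxed and that holds whenever $f(z)=y$. The analysis in [1, Section 3] takes $\mathbb T\equiv1$.

**The relaxed objective.** For $\beta\in[0,\infty]^k$, with the conventions $\infty\cdot0=0$ and $e^{-\infty}=0$, put

$$
A(\beta)\stackrel{\rm def}{=}\sum_{j=1}^k\log\big(1+(|\mathcal Y_j|-1)e^{-\beta_j}\big),
$$

$$
p_{\theta,\beta}(y\mid x)\stackrel{\rm def}{=}e^{-A(\beta)}\,\mathbb E_{z\sim p_\theta(\cdot\mid x)}\big[\mathbb T(z,y)\exp(\beta^\top\psi(z,y))\big],
$$

$$
L(\theta,\beta)\stackrel{\rm def}{=}\mathbb E_{p^*}[-\log p_{\theta,\beta}(y\mid x)].
$$

When every $\beta_j$ is infinite we recover $p_{\theta,\infty}(y\mid x)=p_\theta(y\mid x)$. We write $L^*=\inf_\theta L(\theta,\infty)$.

**Definition 2.1 (the test).** Form a random set $J\subseteq\{1,\dots,k\}$ by including each $j$ with probability $1-e^{-\beta_j}$, independently of everything else. The pair $(z,y)$ *passes* if $\mathbb T(z,y)=1$ and $\mathbb S_j(z,y)=1$ for all $j\in J$.

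A pair with $\mathbb T(z,y)=1$ passes exactly when each constraint it violates is left out of $J$. Therefore

$$
\mathbb P_J[(z,y)\text{ passes}]=\mathbb T(z,y)\exp(\beta^\top\psi(z,y)). \tag{2}
$$

Let $W_\theta(x,y)$ be the probability of passing when $z\sim p_\theta(\cdot\mid x)$. Averaging (2) over $z$ gives $W_\theta(x,y)=e^{A(\beta)}p_{\theta,\beta}(y\mid x)$. So, for fixed $\beta$, *minimizing $L(\theta,\beta)$ is the same as maximizing $\mathbb E_{p^*}[\log W_\theta]$.*

The test also explains the constant $A(\beta)$. Its exponential bounds the expected number of outputs that pass with a given $z$.

**Proposition 2.2** ([1, Proposition 2.5]). *For every $z$,*
$$
\sum_{y\in\mathcal Y}\mathbb T(z,y)\exp(\beta^\top\psi(z,y))\le e^{A(\beta)}.
$$
*Consequently $\sum_y p_{\theta,\beta}(y\mid x)\le1$.*

## 3 Analysis

We first fix $\beta$ and then optimize it. All statements concern the population loss in the setting of Section 2. The proofs are in the appendices.

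### 3.1 Effect on loss

**Theorem 3.1.** *Suppose that $\beta_{\min}>0$ and that $\theta^*_\beta$ minimizes $L(\cdot,\beta)$. Then*

$$
\mathbb E_{p^*}\big[1-p_{\theta^*_\beta}(y\mid x)\big]\le\frac{1-\exp(-L^*)}{1-\exp(-\beta_{\min})}. \tag{3}
$$

Since $1-e^{-L^*}\le L^*$, this implies (1). The numerator bounds the probability of failing the test, and the denominator is a lower bound on the probability that a wrong answer fails. The proof uses neither Proposition 2.2 nor well-specification.

The bound (1) says nothing once $L^*\ge1$, whereas (3) is informative precisely when $L^*<\beta_{\min}$. This matches [1, Lemma 3.2], which gives a model with error $1$ for $\beta_{\min}<L^*$. That model is not an exponential family. The next lemma shows that (3) is sharp over the whole range, even for exponential families.

**Lemma 3.2.** *Let $\ell,b,\delta\in(0,\infty)$. There is an instance with $\mathbb T\equiv1$, $\beta=(b,\infty)$ and a one-parameter exponential family on a finite set, such that $|L^*-\ell|<\delta$, the loss $L(\cdot,\beta)$ has a minimizer, and every minimizer satisfies*

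$$
\mathbb E_{p^*}\big[1-p_{\theta^*_\beta}(y\mid x)\big]>\min\left\{1,\frac{1-e^{-\ell}}{1-e^{-b}}\right\}-\delta .
$$

### 3.2 Optimizing $\beta$

**Proposition 3.3** ([1, Proposition 3.3]). *Suppose that some $\theta^*$ satisfies $p_{\theta^*}(\cdot\mid x)=p^*(\cdot\mid x)$ for almost every $x$. Then $(\theta,\beta)$ is a global minimizer of $L$ if and only if $p_{\theta,\beta}(\cdot\mid x)=p^*(\cdot\mid x)$ for almost every $x$. In particular, $(\theta^*,\infty)$ is a global minimizer.*

## 4 Discussion

Viewing the relaxation as a test separates the role of learning from the role of the constraints. Learning makes failure rare, and the constraints determine what a rare failure implies. Steinhardt and Liang ask for assumptions under which (1) improves. Any assumption that makes wrong answers easier to catch has this effect, and the note after the proof of Theorem 3.1 gives an example. We have not revisited the Fisher information calculations or the inference algorithm of [1].

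## A Proofs for Section 2

*Proof of Proposition 2.2.* By (2), the sum is the expected number of outputs that pass with $z$. Given $J$, a passing output has its projections in $J$ prescribed. By injectivity, there are at most $\prod_{j\notin J}|\mathcal Y_j|$ such outputs. By independence, this product has mean $\prod_j\big(1-e^{-\beta_j}+e^{-\beta_j}|\mathcal Y_j|\big)=e^{A(\beta)}$. Averaging over $z$ gives the second claim. □

## B Proofs for Section 3

### B.1 Effect on loss

*Proof of Theorem 3.1.* Draw $(x,y)\sim p^*$ and $z\sim p_{\theta^*_\beta}(\cdot\mid x)$, and run the test.

A correct answer always passes, so $W_\theta(x,y)\ge p_\theta(y\mid x)$ for every $\theta$. Jensen's inequality and the optimality of $\theta^*_\beta$ then give

$$
\log\mathbb P[\text{pass}]\;\ge\;\mathbb E_{p^*}[\log W_{\theta^*_\beta}]\;=\;\max_\theta\mathbb E_{p^*}[\log W_\theta]\;\ge\;-L^*. \tag{4}
$$

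A wrong answer violates some $\mathbb S_j$, by injectivity, and that constraint is checked with probability at least $1-e^{-\beta_{\min}}$. Hence

$$
(1-e^{-\beta_{\min}})\,\mathbb P[f(z)\ne y]\;\le\;\mathbb P[\text{fail}]\;\le\;1-e^{-L^*}, \tag{5}
$$

which is (3). □

**Note:** Suppose that any two distinct outputs differ on projections whose penalties sum to at least $\Delta>0$. By (2), a wrong answer then fails with probability at least $1-e^{-\Delta}$, so $\Delta$ can replace $\beta_{\min}$ in (3). Also, if $\theta^*_\beta$ is only within $\eta$ of the infimum of $L(\cdot,\beta)$, the same proof gives (3) with $L^*+\eta$ in place of $L^*$.

*Proof of Lemma 3.2.* Put $c=1-e^{-b}$ and $\bar\varepsilon=\min\{1,(1-e^{-\ell})/c\}$, so that $\bar\varepsilon>1-e^{-\ell}$. Choose a rational $\varepsilon$ with

$$
\max\{1-e^{-\ell},\ \bar\varepsilon-\delta\}<\varepsilon<\bar\varepsilon .
$$

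Then $1-\varepsilon<e^{-\ell}<1-c\varepsilon$. We can therefore choose a rational $a$ with $1-\varepsilon<a<1-c\varepsilon$ and $|\log a+\ell|<\delta$.

Take a single input and $\mathcal Y=\{00,10,01\}$, with the two coordinates as projections. The observed output is always $y=00$. For $\beta=(b,\infty)$, the outputs $00$, $10$ and $01$ pass with probabilities $1$, $1-c$ and $0$.

Let $N$ be a common multiple of the denominators of $a$ and $\varepsilon$. Take $p_\theta(z)\propto e^{\theta\phi(z)}$, with $\theta\in\mathbb R$, on the following $2N+2$ points:

- a block of $N$ points with $\phi=-1$, of which $aN$ have output $00$ and the rest have output $01$;
- a block of $N$ points with $\phi=1$, of which $(1-\varepsilon)N$ have output $00$ and the rest have output $10$;
- two points with $\phi=2$ and $\phi=-2$, both with output $01$.

If $u_\theta$ and $v_\theta$ are the masses of the two blocks, then

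$$
p_\theta(y)=a\,u_\theta+(1-\varepsilon)v_\theta,\qquad W_\theta=a\,u_\theta+(1-c\varepsilon)v_\theta .
$$

Both functions are positive and continuous in $\theta$ and vanish as $|\theta|\to\infty$, so both attain their maxima.

Now let $N\to\infty$. We have $u_\theta\to1$ at $\theta=-\frac13\log N$, and $v_\theta\to1$ at $\theta=\frac13\log N$. Since $u_\theta+v_\theta\le1$ and $1-\varepsilon<a<1-c\varepsilon$, it follows that

$$
\max_\theta p_\theta(y)\to a,\qquad \max_\theta W_\theta\to1-c\varepsilon .
$$

The first limit gives $L^*\to-\log a$. The second, together with $W_\theta\le a+(1-c\varepsilon-a)v_\theta$, forces $v_\theta\to1$ uniformly over the maximizers of $W_\theta$. Their errors thus tend uniformly to $\varepsilon>\bar\varepsilon-\delta$, and any sufficiently large $N$ works. □

### B.2 Optimizing $\beta$

*Proof of Proposition 3.3.* Let $H=\mathbb E_{p^*}[-\log p^*(y\mid x)]$, which is finite and equals $L(\theta^*,\infty)$. For any $(\theta,\beta)$, put $U=p_{\theta,\beta}(y\mid x)/p^*(y\mid x)$ with $(x,y)\sim p^*$. Proposition 2.2 gives $\mathbb E[U]\le1$, so

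$$
H-L(\theta,\beta)=\mathbb E[\log U]\le\mathbb E[U-1]\le0 .
$$

Thus the minimum of $L$ is $H$. Since $\log u<u-1$ for $u\neq1$, it is attained exactly when $U=1$ almost surely. This says that, for almost every $x$, $p_{\theta,\beta}(\cdot\mid x)$ agrees with $p^*(\cdot\mid x)$ on the support of the latter. That support already carries mass $1$, so by Proposition 2.2 the two agree on all of $\mathcal Y$. □
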